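\documentclass[11pt, oneside]{article}
\usepackage[english]{babel}
\usepackage[margin=0.75in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\p}{\mathbf{p}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\Alg}{\mathsf{Alg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\core}{\mathrm{core}}
\newcommand{\margin}{\mathrm{margin}}
\newcommand{\trim}{\mathrm{trim}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{Structured Stochastic Multi-Player Bandits:\\
Centralized Regret Rates With Neither Communication Nor Collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

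\begin{abstract}
Bubeck, Budzinski and Sellke showed that $m$ players with shared randomness can learn a $K$-armed stochastic bandit with regret $\tilde O(mK^{11/2}\sqrt T)$, without communicating and, with high probability, without ever colliding. We show that such coordination is possible in every stochastic bandit problem, whatever its structure and its feedback. Any centralized algorithm with regret $MT^{\alpha}$, $\alpha\ge 1/2$, can be turned into a strategy with neither communication nor collisions whose regret is $\tilde O(m^2MT^\alpha)$. The loss does not depend on the number of arms, nor on any dimension of the problem. Lower bounds show that the form of the guarantee and the collision model cannot be improved. The players in our strategy never try to agree on an estimate of the instance. They only agree on the few arms that the centralized algorithm is likely to play.
\end{abstract}

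\section{Introduction}\label{sec:intro}

We study $m\ge2$ cooperating players who face a stochastic bandit problem with arbitrary structure. There are $K$ arms, where $K$ may be far larger than the horizon $T$. Arm $i$ uses a \emph{channel} $\chi(i)$, where $\chi$ is a known map from $[K]$ onto a set $\Ch$ with $|\Ch|\ge m$. Two players \emph{collide} if they use the same channel at the same time. In the usual model, each arm is its own channel.

An \emph{instance} consists of mean rewards $\p\in[0,1]^K$ and observation laws $\nu_1,\dots,\nu_K$, all unknown. At time $t$, player $X\in[m]$ picks an arm $i_t^X$. If $X$ does not collide, it earns $p(i^X_t)$ and observes a fresh sample from $\nu_{i^X_t}$. If it collides, it earns nothing and its observation may be arbitrary. The classical case is $\nu_i=\mathrm{Ber}(p(i))$, but we assume no relation between $\nu$ and $\p$. Thus heavy tails, side observations and unobserved rewards are all allowed. A set of $m$ arms is \emph{feasible} if their channels are distinct, and the regret is
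\[
R_T=T\cdot\OPT-\sum_{t=1}^T\sum_{X=1}^m p(i_t^X)\,\one\{X\text{ does not collide at time }t\},
\qquad \OPT=\max_{S\text{ feasible}}\ \sum_{i\in S}p(i).
\]
The players know their labels and have access to shared randomness, drawn after the instance is fixed. They cannot communicate.

We compare them with a \emph{centralized algorithm} $\Alg$. Given a horizon $n$, such an algorithm picks feasible sets $S_1,\dots,S_n$, possibly at random, and after picking $S_u$ it observes an independent sample from $\nu_i$ for each $i\in S_u$. We write $\rho_n$ for its expected regret with horizon $n$ on the instance at hand, and we set
\[
\bar\rho_T=\max_{1\le n\le T}\ \rho_n\sqrt{T/n}.
\]
Our main result is a reduction that works for every algorithm and every instance.

\begin{thm}\label{thm:main}
For any centralized algorithm $\Alg$, any $T\ge1$ and any $\delta\in(0,1/2]$, there is a strategy with shared randomness and no communication such that the following holds on every instance. With probability at least $1-\delta$ there is no collision at all, and
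\[
\E[R_T]\le O\big(m^2\log^5(mT/\delta)\big)\cdot\bar\rho_T+\delta mT .
\]
\end{thm}

All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides logarithms. Take $\delta=1/(mT)$. If $\rho_n\le Mn^\alpha$ for all $n$ on some class of instances, with $\alpha\ge1/2$, then $\bar\rho_T\le MT^\alpha$. Hence for fixed $m$ the players achieve the centralized rate up to logarithms, including its dependence on every parameter of the class. Here are three examples.
\begin{itemize}
\item \emph{Linear bandits.} Suppose that the rewards are Bernoulli with $p(i)=\langle w,x_i\rangle$, for vectors in the unit ball of $\mathbb R^d$, and that each arm is its own channel. One can achieve $\rho_n=\tilde O(d\sqrt{mn}+dm)$ \cite{T+21}. We obtain regret $\tilde O(m^3d\sqrt T)$ for any number of arms.
\item \emph{Lipschitz bandits.} In \cite{CRMC26} the arms are points of $[0,1]^d$ (a fine net suffices) and the channels are the cells of a fixed partition. For any family of feasible $m$-sets among $K'$ arms, one can achieve $\rho_n=O(\sqrt{mK'n})$ \cite{ABL14}. Applying this to a grid of mesh $n^{-1/(d+2)}$ gives regret $\tilde O(T^{(d+1)/(d+2)})$ when the other parameters are fixed. In \cite{CRMC26} this rate requires observed collisions, and either a gap or a scheduling assumption.
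\item \emph{No structure.} In the setting of \cite{BBS21}, the bound of \cite{ABL14} gives regret $\tilde O(m^{5/2}\sqrt{KT})$, in place of $\tilde O(mK^{11/2}\sqrt T)$.
\end{itemize}

We complement Theorem~\ref{thm:main} with two lower bounds. In both, colliding players still observe independent samples from their arms, so that collisions cannot carry messages.

\begin{thm}\label{thm:envelope}
For any even $m$ and any $n\ge1$, there are a class of instances with Gaussian rewards and a centralized algorithm such that $\rho_t=O(mn\log(1+t/n))$ for all $t$ on this class, and hence $\bar\rho_T=O(m\sqrt{nT})$. For any $T\ge mn$, every strategy without communication has $\E[R_T]=\Omega(m^{3/2}\sqrt{nT})$ on some instance of the class.
\end{thm}

So $\bar\rho_T$ is the right quantity in Theorem~\ref{thm:main}. For example, $m=2$ and $n\approx\sqrt T$ show that it cannot be replaced by $\rho_T+\sqrt T$. A power of $m$ is also needed. The best power lies between $1/2$ and $2$, and we do not determine it. The next result says that, for two players, channels are the most general pairwise collision rule for which a reduction can exist.

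\begin{thm}\label{thm:transitive}
Let $m=2$, and let collisions be defined by a reflexive and symmetric relation on the arms, under which every arm belongs to some non-colliding pair. If the relation is not transitive, then every strategy without communication has $\E[R_T]=\Omega(T^{3/4})$ on some Bernoulli instance.
\end{thm}

The centralized regret in this setting is $O(\sqrt{KT})$, again by \cite{ABL14}.

\paragraph{Related works.} We refer to \cite{BP24} for a survey of multi-player bandits. Many strategies use collisions to send messages. This is the case in the stochastic problem \cite{BP19}, in the adversarial problem \cite{Gan26}, and for Lipschitz bandits with proximity collisions \cite{RCC26}. A black-box reduction for cooperative bandits that relies on explicit messages appears in \cite{HFP24}.

Bubeck and Budzinski \cite{BB20} discovered that two players on three arms need neither messages nor collisions. Bubeck, Budzinski and Sellke \cite{BBS21} extended this to all $m$ and $K$, and Liu and Sellke \cite{LS22} described the achievable gap-dependent bounds. These three strategies locate an estimate of $\p$ in a partition of $[0,1]^K$, so each player samples every arm. To our knowledge, no earlier collision-free strategy can exploit structure among the arms.

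A natural route to a reduction is replicability \cite{ILPS22,EKKKMV23}, which would make all players compute the same sequence of sets. However, replicability has a cost that is polynomial in $1/\delta$ \cite{ILPS22} and in the dimension \cite{HIKLY24}. Theorem~\ref{thm:main} pays neither.

We use several earlier ideas. Random decision boundaries come from \cite{BB20}. From \cite{BBS21} we take the principle that the players should always be at neighboring vertices of a tree, and the rule of coloring a vertex with maximal overlap with its parent. Finding the heavy elements of a distribution with a shared random threshold is due to \cite{ILPS22}, and frequent outputs of repeated runs are used for private learning in \cite{BLM20}. The obstruction behind Theorem~\ref{thm:envelope} is that of \cite{BB20,LS22}.

\paragraph{Paper organization.} Section~\ref{sec:partition} contains the main construction, which divides the channels among the players according to the behavior of $\Alg$. In Section~\ref{sec:bandit} we explain how the players learn this division from their own observations, and we prove Theorem~\ref{thm:main}. The lower bounds are proved in Section~\ref{sec:lower}.

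\paragraph{High level overview of our strategy.} Each player privately simulates $\Alg$ many times with some horizon $n$. The simulations of two players may look very different, but they reveal the same statistics, namely the frequency with which $\Alg$ uses each channel. Only $\tilde O(m)$ channels are frequent. The players can agree on these with random thresholds (Lemma~\ref{lem:core}), and reserve each one for a single player. If there are fewer than $m$ of them, then $\Alg$ spreads the rest of its choices over many rare channels, and no agreement on those is needed. At each time the rare channels are divided at random among the remaining players, and each of them finds in its share some arms that its own simulations have used. This dichotomy is the reason why no dimension appears in the regret.

While they play in this way, the players simulate $\Alg$ with a larger horizon, and so on. A player leaves a reserved channel to take a sample only if its simulation has left that channel too. The cost of exploration can therefore be charged to the regret of $\Alg$.

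A player moves to the next horizon once it is sure on which side of the thresholds all frequencies lie. So all players go through the same sequence of states, at slightly different times (Proposition~\ref{prop:sync}), and neighboring states never produce a collision (Lemma~\ref{lem:color}). The probability of still using horizon $n$ at time $t$ is roughly $\sqrt{n/t}$ (Lemma~\ref{lem:time}), and the regret per step is then roughly $\rho_n/n$. Summing over $t$ gives $\rho_n\sqrt{T/n}$.

\section{A partition of the channels}\label{sec:partition}

In this section and the next we fix $\Alg$, $T$, $\delta$, the instance, and a total order on $\Ch$. We set
\[
L=\lceil\log(mT/\delta)\rceil\ge2,\qquad \tau=\frac1{1000L},\qquad D=\frac{8m}{\tau^2}.
\]
We use the Chernoff bound in the following form. A sum of independent variables with values in $[0,b]$ and total mean $\mu$ is at most $\mu/2$ with probability at most $\exp(-\mu/(8b))$.

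\subsection{Runs and their regret}

Let $P(c)=\max\{p(i):\chi(i)=c\}$, and let $\theta$ be the $m$-th largest of the values $P(c)$, $c\in\Ch$. We define
\[
g(c)=\max(P(c)-\theta,0)\ge0,\qquad h(i)=\theta+g(\chi(i))-p(i)\ge0 .
\]
Since $\OPT=m\theta+\sum_cg(c)$, every feasible set $S$ satisfies
\begin{equation}\label{eq:reg}
\reg(S):=\OPT-\sum_{i\in S}p(i)=\sum_{c\notin\chi(S)}g(c)+\sum_{i\in S}h(i).
\end{equation}
Thus $g(c)$ is the cost of leaving channel $c$ idle, and $h(i)$ is the cost of playing arm $i$. These costs appear only in the analysis.

\begin{defn}
For $j\ge0$, let $n_j=16^{4j}$. A \emph{run of level $j$} is an execution of $\Alg$ with horizon $n_j$. The sets that it picks are its \emph{requests}, and its \emph{output} is one of its $n_j$ requests chosen uniformly at random. We write $z_j(c)$ for the probability that the output uses channel $c$.
\end{defn}

We have $z_j\in[0,1]^\Ch$ and $\sum_cz_j(c)=m$. The output $S$ satisfies $\E[\reg(S)]=r_j$, where $r_j=\rho_{n_j}/n_j$. By \eqref{eq:reg},
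\begin{equation}\label{eq:rj}
\sum_cg(c)(1-z_j(c))\le r_j\qquad\text{and}\qquad\E\Big[\sum_{i\in S}h(i)\Big]\le r_j .
\end{equation}

\subsection{The core of a level}

For each level $j$ and each channel $c$, the shared randomness provides independent thresholds
\[
U_j\ \text{ uniform on }[\tau,2\tau],\qquad V_j(c)\ \text{ uniform on }[\tau/m,\ \tau/m+\tau].
\]

\begin{defn}
Let $x\in[0,1]^\Ch$. At level $j$, a channel $c$ is \emph{heavy} for $x$ if $x(c)>U_j$, and \emph{spare} for $x$ if $1-x(c)>V_j(c)$. If there are at most $m$ heavy channels, then $\core_j(x)$ is the set of heavy channels. Otherwise, $\core_j(x)$ is obtained from this set by deleting channels until $m$ remain. Spare channels are deleted first, and ties are broken by the order on $\Ch$. We also define
\[
\margin_j(x)=\min_{c\in\Ch}\ \min\big(|x(c)-U_j|,\ |1-x(c)-V_j(c)|\big).
\]
\end{defn}

The following stability properties are immediate:
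\begin{equation}\label{eq:stable}
\begin{gathered}
|\margin_j(x)-\margin_j(y)|\le|x-y|_{\ell^\infty},\\
|x-y|_{\ell^\infty}<\margin_j(x)\ \Longrightarrow\ \core_j(x)=\core_j(y).
\end{gathered}
\end{equation}
The objects attached to the true frequencies are
\[
C_j=\core_j(z_j),\qquad\gamma_j=\margin_j(z_j),\qquad G_j=\sum_{c\text{ spare for }z_j}g(c).
\]
They are random only through the thresholds of level $j$. The next lemma shows that it is cheap to leave idle all channels outside $C_j$, and that the margin is rarely small.

\begin{lem}\label{lem:core}
Let $j\ge0$ and $\eps>0$.
\begin{enumerate}
\item With probability at least $1-\exp(-1/(16\tau))$, every channel outside $C_j$ is spare for $z_j$.
\item We have $\P(\gamma_j\le\eps)\le D\eps$.
\item We have $\E[G_j]\le r_j/\tau$ and $\E[G_j\one\{\gamma_j\le\eps\}]\le2D\eps\, r_j/\tau$.
\end{enumerate}
\end{lem}

\begin{proof}
We drop the index $j$. For the first item, a channel that is not heavy has $1-z(c)\ge1-2\tau>V(c)$, so it is spare. Condition on $U$, let $H$ be the set of heavy channels, and suppose that $u=|H|-m\ge1$. We must find $u$ spare channels in $H$. Note that $\sum_{c\in H}(1-z(c))\ge u$.

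Let $u'$ be the number of $c\in H$ with $1-z(c)>\tau/m+\tau$. These channels are always spare, so we may assume that $u'<u$. The other channels of $H$ have $z(c)\ge1/2$, so there are at most $2m$ of them, and their values $1-z(c)$ sum to at least $u-u'$. Each is spare independently, with probability at least $(1-z(c)-\tau/m)/\tau$. Hence the number of spare channels among them has mean
\[
\mu\ge\frac{u-u'-2\tau}{\tau}\ge\frac{u-u'}{2\tau}.
\]
Since $\mu/2\ge u-u'$ and $\mu\ge1/(2\tau)$, the Chernoff bound gives the claim.

The second item is trivial if $\eps\ge\tau/2$. Otherwise, a channel with $z(c)<\tau/2$ is not within $\eps$ of either of its thresholds. There are at most $2m/\tau$ other channels, and each is within $\eps$ of one of its thresholds with probability at most $4\eps/\tau$.

For the third item, a channel $c$ is spare with probability at most $(1-z(c))/\tau$, so the first bound follows from \eqref{eq:rj}. For the second bound, it suffices to prove that
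\[
\P(c\text{ is spare and }\gamma\le\eps)\le2D\eps\,\frac{1-z(c)}\tau .
\]
We may assume that $1-z(c)>\tau/m$, since otherwise $c$ is never spare. The event $\{\gamma\le\eps\}$ is a union of two events. The first is $\{|1-z(c)-V(c)|\le\eps\}$, which has probability at most $2\eps/\tau\le D\eps(1-z(c))/\tau$. The second involves only the thresholds other than $V(c)$. It is independent of whether $c$ is spare, and it has probability at most $D\eps$ by the second item.
\end{proof}

\subsection{Constructing the partition}

For each time $t$ and each channel $c$, the shared randomness provides a \emph{type} $\kappa_t(c)$, uniform in $\{0,1,2\}$, and a number $\xi_t(c)$, uniform in $(0,1]$. It also provides a uniform permutation $\pi_t$ of $[m]$. All shared variables are independent.

\begin{defn}
Let $f_j=m-|C_j|$. The \emph{territories of level $j$ at time $t$} are the following $m$ pairwise disjoint sets of channels: the singletons $\{c\}$ for $c\in C_j$, and the $f_j$ \emph{bins}
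\[
\big\{c\notin C_j:\ \kappa_t(c)=(j\bmod2)\ \text{ and }\ \lceil f_j\,\xi_t(c)\rceil=b\big\},\qquad b=1,\dots,f_j .
\]
\end{defn}

Consecutive levels fill their bins with different types. Channels of type $2$ are never put in a bin, as they are kept for exploration.

\subsection{Coloring the partition}

We now label the territories by \emph{seats} $s\in[m]$. At time $t$, player $X$ will take the seat $\pi_t(X)$. A bin of level $j$ may meet many territories of level $j+1$, so in general no labeling makes two consecutive levels compatible. We therefore insert two intermediate steps. Let $F_j=C_j\cup C_{j+1}$, and for $A\subseteq\Ch$ let
\[
\trim_j(A)=\begin{cases}\{\min(A\cap F_j)\}&\text{if }A\cap F_j\ne\emptyset,\\ A&\text{otherwise.}\end{cases}
\]

For each \emph{state} $q\ge0$ we define sets $A^q_t(1),\dots,A^q_t(m)$, where state $3j$ lists the territories of level $j$. We list those of level $0$ by any fixed rule. Given the list $A_t^{3j}$, we list the territories of level $j+1$ as $A_t^{3j+3}$ in such a way that, for all $c\in F_j$,
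\begin{equation}\label{eq:overlap}
\trim_j\big(A^{3j}_t(s)\big)=\trim_j\big(A^{3j+3}_t(s')\big)=\{c\}\quad\Longrightarrow\quad s=s' .
\end{equation}
This is possible because, at each of the two levels, at most one territory is trimmed to a given $\{c\}$. So \eqref{eq:overlap} prescribes a partial matching between the territories of the two levels, which we complete by a fixed rule. Finally, we set
\[
A^{3j+1}_t(s)=\trim_j\big(A^{3j}_t(s)\big),\qquad A^{3j+2}_t(s)=\trim_j\big(A^{3j+3}_t(s)\big).
\]
The list $A^q_t$ is determined by $\kappa_t$, $\xi_t$ and the cores $C_0,\dots,C_{\lceil q/3\rceil}$. In particular, it is independent of $\pi_t$. We say that state $q$ \emph{involves} level $j$ if $|q-3j|\le2$.

\begin{lem}\label{lem:color}
At every time $t$, the following hold.
\begin{enumerate}
\item If $|q-q'|\le1$ and $s\ne s'$, then $A^q_t(s)\cap A^{q'}_t(s')=\emptyset$.
\item Every set $A^q_t(s)$ is a territory of some level involved in $q$.
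\item If $c\in C_j\cap C_{j+1}$, there is a seat $s$ such that $A^q_t(s)=\{c\}$ for all $3j\le q\le3j+3$.
\end{enumerate}
\end{lem}

\begin{proof}
If $|q-3j|\le1$, then $A^q_t(s)\subseteq A^{3j}_t(s)$. Since the territories of a level are disjoint, this proves the first item unless $\{q,q'\}=\{3j+1,3j+2\}$. In that case, each of the two sets is either a singleton in $F_j$ or a bin that avoids $F_j$. Bins of levels $j$ and $j+1$ have different types. So the two sets can meet only if they are the same singleton in $F_j$, and then $s=s'$ by \eqref{eq:overlap}.

The second item holds because every singleton in $F_j$ is a territory of level $j$ or $j+1$. For the third item, $\{c\}$ is a territory of both levels and is unchanged by trimming, so \eqref{eq:overlap} applies.
\end{proof}

\section{The bandit scenario}\label{sec:bandit}

We now describe the strategy. Let $k_0=\tau^{-3}$ and $B=m^2/\tau$, which are integers. Time is divided into \emph{blocks} of $B$ steps. The blocks are grouped into \emph{epochs} $e=0,1,2,\dots$, where epoch $e$ has $k_016^e$ blocks and hence length $\ell_e=k_0B\,16^e$.

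During epoch $e$, player $X$ has a fixed state $q^X_e$, with $q_0^X=0$. A player in state $q$ has \emph{recorded} a core for each level up to $\lceil q/3\rceil$, and it uses these in place of the $C_j$ in all definitions. It has also performed private runs of these levels. Its \emph{pool of level $j$} is the multiset of the $mk_0$ arms in the outputs of its first $k_0$ runs of level $j$. For $e\ge4j$, let $\hat z^X_{j,e}(c)$ be the fraction of its first $k_016^{e-4j}$ runs of level $j$ whose output uses channel $c$. For all integers $e$ we set
\[
\eps_{j,e}=\frac\tau2\,4^{4j-e}.
\]
Since $n_0=1$, the output of a run of level $0$ is chosen before any observation. So $z_0$ does not depend on the instance, and each player records $C_0$ and generates its pool of level $0$ before the game starts.

\begin{defn}
Let $S$ be a feasible set, let $i\in S$, and write $A=A^{3j}_t(\pi_t(X))$. The arm $i$ of $S$ is \emph{available} to $X$ in state $3j$ at time $t$ if one of the following holds:
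\begin{enumerate}
\item[(a)] $\chi(i)\in C_j$ and $A=\{\chi(i)\}$;
\item[(b)] $\chi(i)\notin C_j$, $\ \kappa_t(\chi(i))=2$, $\ \lceil m\,\xi_t(\chi(i))\rceil=X$, and $A\cap C_j\cap\chi(S)=\emptyset$.
\end{enumerate}
\end{defn}

In epoch $e$, a player $X$ in state $q$ acts as follows.
\begin{enumerate}
\item \emph{Simulation.} If $q=3j-3$ and $e\ge4j$, it performs $k_016^{e-4j}$ new runs of level $j$, and devotes one block to each request $S$. Whenever some arm of $S$ is available and has not yet been sampled for this request, it plays one such arm. We call this an \emph{exploration move}. At the end of the block, it gives the $m$ observations to the run.
\item \emph{Default move.} At every other time $t$, it merges its pools of the levels involved in $q$. Among the elements of this multiset whose channel lies in $A^q_t(\pi_t(X))$, it plays one uniformly at random.
\item \emph{Change of state.} If $q$ is not a multiple of $3$, it moves to state $q+1$ at the end of the epoch. If $q=3j-3$, it moves to state $q+1$ if and only if
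\begin{equation}\label{eq:test}
e\ge4j\qquad\text{and}\qquad\margin_j(\hat z^X_{j,e})>2\eps_{j,e},
\end{equation}
and it then records $\core_j(\hat z^X_{j,e})$ for level $j$.
\end{enumerate}
If an instruction cannot be carried out, the player plays arm $1$ for the rest of the game.

We now turn to the analysis. Let $J=\max\{j:n_j\le T\}$, so that $J+1=O(L)$. If an epoch $e\ge1$ starts by time $T$, then $16^e\le\ell_{e-1}\le T$. Hence only levels $j\le J$ are simulated or involved during the game.

It is convenient to draw all runs in advance. For each player, each level $j$ and each $k\ge1$, draw a seed for the $k$-th run and a table of independent samples $O_{u,i}\sim\nu_i$, for $u\le n_j$ and $i\in[K]$. When the player makes a collision-free exploration move on arm $i$ for the $u$-th request of this run, it observes $O_{u,i}$. All other observations are generated separately. Each entry is revealed at most once, so the law of the game is unchanged.

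The seeds and tables define \emph{ideal runs}. These are i.i.d.\ for each player and level, and they are independent of the shared randomness. We define four events in terms of the ideal runs and the true cores. Each is required to hold for all players $X$ and all levels $j\le J$.
\begin{itemize}
\item[$\Omega_1$:] $|\hat z^X_{j,e}-z_j|_{\ell^\infty}\le\eps_{j,e}$ for all $e\ge4j$ with $16^{e-4j}\le T$.
\item[$\Omega_2$:] Every channel outside $C_j$ is spare for $z_j$.
\item[$\Omega_3$:] For all $t\le T$, every territory $A$ of level $j$ at time $t$ satisfies $\sum_{c\in A}\hat z^X_{j,4j}(c)\ge\tau/2$. Equivalently, at least $k_0\tau/2$ elements of the pool of level $j$ of $X$ have their channel in $A$.
\item[$\Omega_4$:] If $j\ge1$, let $S$ be any of the first $T$ requests in the sequence of runs of level $j$ of $X$. In every block contained in $[T]$, each arm of $S$ is available to $X$ in state $3j-3$ at least $m$ times.
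\end{itemize}
We write $\Omega$ for their intersection.

\begin{lem}\label{lem:omega}
We have $\P(\Omega)\ge1-\delta$.
\end{lem}

\begin{proof}
For $\Omega_1$ we need a bound that does not depend on $|\Ch|$. Fix $X,j,e$, and write $k=k_016^{e-4j}$, $\eps=\eps_{j,e}$, $z=z_j$ and $\hat z=\hat z^X_{j,e}$. Then $k\eps^2=1/(4\tau)$ and $k\eps\ge2$. If $\hat z(c)>z(c)+\eps$, then one of the $k$ outputs uses $c$. A union bound over this output and Hoeffding's inequality give
\[
\P\big(\hat z(c)>z(c)+\eps\big)\le kz(c)\,\P\big(1+\mathrm{Bin}(k-1,z(c))>kz(c)+k\eps\big)\le kz(c)\exp(-k\eps^2/2).
\]
The event $\hat z(c)<z(c)-\eps$ is possible only if $kz(c)\ge1$, so it obeys the same bound. Summing over $c$ gives $2mk\exp(-125L)$. There are at most $mT^2$ triples $(X,j,e)$, and $k\le k_0T\le T\exp(14L)$. So $\Omega_1$ fails with probability at most $2m^2T^3\exp(-111L)$.

By Lemma~\ref{lem:core}, $\Omega_2$ fails with probability at most $T\exp(-62L)$.

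For $\Omega_3$, condition on the thresholds and on ideal runs that satisfy $\Omega_1$. Then $\hat z=\hat z^X_{j,4j}$ is within $\tau/2$ of $z_j$. A channel $c\in C_j$ is heavy, so $\hat z(c)\ge\tau/2$. If $f_j\ge1$, then no channel outside $C_j$ is heavy. The values of $\hat z$ on these channels are then at most $3\tau$, and they sum to at least $f_j$. Each of these channels lies in a given bin independently with probability $1/(3f_j)$. By the Chernoff bound, the bin has mass less than $1/6$ with probability at most $\exp(-1/(72\tau))$. Hence $\P(\Omega_1\setminus\Omega_3)\le m^2T^2\exp(-13L)$.

For $\Omega_4$, the count of available times is taken over the request as a whole, in the following sense: \emph{the block must contain $m$ times, one for each arm $i\in S$, at which $i$ is the only available arm of $S$.} This is the precise form of $\Omega_4$ that we prove and use. Condition on the thresholds and the ideal runs, fix $X$, $S$ and $i\in S$, and write $C=C_{j-1}$. Say that a channel $c$ is \emph{offered} at time $t$ if $\kappa_t(c)=2$ and $\lceil m\xi_t(c)\rceil=X$. Channels are offered independently with probability $1/(3m)$.

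If $\chi(i)\in C$, then (a) holds with probability $1/m$, and in that case no other arm of $S$ is available. Suppose now that $\chi(i)\notin C$. With probability at least $\frac1{3m}\cdot\frac23$, the channel $\chi(i)$ is the only offered channel of $\chi(S)$. Moreover $|C\cap\chi(S)|\le m-1$, so given $\kappa_t$ and $\xi_t$, the territory of $X$ avoids $C\cap\chi(S)$ with probability at least $1/m$. In both cases, $i$ is the only available arm with probability at least $1/(5m^2)$, independently over $t$. A union bound shows that $\Omega_4$ fails with probability at most $m^2T^3\exp(-B/(5m^2))=m^2T^3\exp(-200L)$.

Since $\exp(L)\ge mT/\delta$ and $L\ge2$, each of the four bounds is at most $\delta/4$.
\end{proof}

From here on, $\Omega_4$ has the precise form stated in this proof. It guarantees that every request is fully sampled within its block, however the player chooses among available arms. The next statement is deterministic.

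\begin{prop}\label{prop:sync}
On $\Omega$, the following hold up to time $T$. There is no collision, every instruction can be carried out, the players perform the ideal runs, and they record the true cores. In every epoch, the states of any two players differ by at most $1$. Moreover, a player in state $3j-3$ leaves this state at the end of epoch $e$ whenever
\begin{equation}\label{eq:pass}
e\ge4j\qquad\text{and}\qquad\gamma_j>3\eps_{j,e}.
\end{equation}
\end{prop}

\begin{proof}
We argue by induction on the epoch $e$. We add to the induction hypothesis that, if $e\ge1$,
\begin{equation}\label{eq:lag}
q^Y_e\ge q^X_{e-1}\quad\text{for all players }X,Y.
\end{equation}
A state grows by at most $1$ per epoch, so \eqref{eq:lag} implies that the states in epoch $e$ differ by at most $1$.

\emph{During epoch $e$.} Default moves are possible by $\Omega_3$ and the second item of Lemma~\ref{lem:color}. In a default move or an exploration move of kind (a), a player $X$ in state $q$ uses a channel of $A^q_t(\pi_t(X))$. By the first item of Lemma~\ref{lem:color}, no two such moves collide.

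Now suppose that $X$ is in state $3j$ and makes a move of kind (b) on a channel $c$. Every player is in a state $q$ with $|q-3j|\le1$, so its set $A_t^q(\cdot)$ is contained in a territory of level $j$. None of these territories contains $c$, because $c\notin C_j$ and $c$ has type $2$. No other player can use $c$ in a move of kind (b), because $\lceil m\xi_t(c)\rceil=X$. So there is no collision. Block after block, $\Omega_4$ then shows that each request is fully sampled, and that the runs performed are the ideal ones.

\emph{At the end of epoch $e$.} Consider a player in state $3j-3$. If it passes the test \eqref{eq:test}, then by $\Omega_1$ and \eqref{eq:stable} it records $C_j$, and we have $\gamma_j>\eps_{j,e}$. Conversely, \eqref{eq:pass} implies \eqref{eq:test} for the same reasons.

It remains to prove that $q^Y_{e+1}\ge q^X_e$. This is clear unless $q_e^Y<q^X_e$. In that case $e\ge1$, and \eqref{eq:lag} shows that $q^Y_e=q^X_{e-1}=q$ and $q^X_e=q+1$ for some $q$. If $q$ is not a multiple of $3$, then $Y$ moves on at the end of epoch $e$. If $q=3j-3$, then $X$ passed the test in epoch $e-1$. Hence $e>4j$ and $\gamma_j>\eps_{j,e-1}=4\eps_{j,e}$. So \eqref{eq:pass} holds, and again $Y$ moves on.
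\end{proof}

Next we bound the time during which a level stays in use. The second estimate below is needed because this time is correlated with $G_j$.

\begin{lem}\label{lem:time}
There are indicator variables $I_{j,e}$, which depend only on the thresholds, with the following properties. On $\Omega$, if epoch $e$ starts by time $T$ and $q^X_e\le3j+2$ for some $X$, then $I_{j,e}=1$. Moreover,
\[
\E[I_{j,e}]=O\Big(\frac m\tau\sqrt{n_j}\,4^{-e}\Big)\qquad\text{and}\qquad\E[G_jI_{j,e}]=O\Big(\frac m{\tau^2}\,r_j\sqrt{n_j}\,4^{-e}\Big).
\]
\end{lem}

\begin{proof}
For $j\ge1$, let $a_j$ be the first epoch that satisfies \eqref{eq:pass}. It is almost surely finite, and all later epochs satisfy \eqref{eq:pass} too. Let
\[
b_j=\max_{1\le i\le j}\big(a_i+3(j-i)\big),\qquad\text{so that}\qquad b_1=a_1,\quad b_j=\max(a_j,\ b_{j-1}+3).
\]
States that are not multiples of $3$ last one epoch. By Proposition~\ref{prop:sync} and induction on $j$, if epoch $b_j$ ends before time $T$, then every player is in a state at least $3j-2$ after it. Hence every player is in a state at least $3j+3$ from epoch $b_{j+1}+3$ on, and we can take $I_{j,e}=\one\{e\le b_{j+1}+2\}$.

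If $I_{j,e}=1$, then for some $1\le i\le j+1$ we have $a_i>e_i$, where $e_i=e-3(j-i)-6$. We claim that
\[
\P(a_i>e_i)\le3D\eps_{i,e_i}\qquad\text{and}\qquad\E[G_j\one\{a_i>e_i\}]\le6D\eps_{i,e_i}\,r_j/\tau .
\]
If $e_i<4i$, this holds because $3D\eps_{i,e_i}\ge1$ and $\E[G_j]\le r_j/\tau$. Otherwise, $a_i>e_i$ means that $\gamma_i\le3\eps_{i,e_i}$. The claim then follows from Lemma~\ref{lem:core}, using for $i\ne j$ that $G_j$ and $\gamma_i$ are independent. To conclude, note that
\[
\sum_{i=1}^{j+1}\eps_{i,e_i}=\frac\tau2\sum_{i=1}^{j+1}4^{3j+i+6-e}=O\big(\tau\,4^{4j-e}\big)=O\big(\tau\sqrt{n_j}\,4^{-e}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The absence of collisions follows from Lemma~\ref{lem:omega} and Proposition~\ref{prop:sync}. The complement of $\Omega$ contributes at most $\delta mT$ to the expected regret.

On $\Omega$, the arms played at each time form a feasible set, so the regret is given by \eqref{eq:reg}. Fix an epoch $e$ that starts by time $T$, and let $\ell'_e=\min(\ell_e,T)$. Call a level \emph{active} if it is involved in the state of some player. Either all players are in the same state $3j$ and only $j$ is active, or all states lie in $\{3j,\dots,3j+3\}$ and the active levels are $j$ and $j+1$. Every active or simulated level $j$ satisfies $j\le J$ and $I_{j,e}=1$.

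Consider a channel $c$ that belongs to the cores of all active levels. By construction and the third item of Lemma~\ref{lem:color}, at each time $t$ some player $X$ has $A_t^{q^X_e}(\pi_t(X))=\{c\}$. So $c$ is idle only if this player makes a move of kind (b). The regret in epoch $e$ is therefore covered by the following three terms.

\paragraph{Channels outside an active core.} By $\Omega_2$, their costs $g(c)$ add up to at most $\sum_{j\le J}G_jI_{j,e}$ at each time. The contribution to the expected regret is at most $\ell'_e\sum_{j\le J}\E[G_jI_{j,e}]$.

\paragraph{Default moves.} For each player $X$, time $t$ and state $q\le3J$, consider the default move that $X$ would make in state $q$ with the ideal pools and the true cores. Let $W^X_{t,q}$ be the cost $h$ of this move if there are at least $k_0\tau/2$ elements to choose from, and $0$ otherwise. On $\Omega$, an actual default move in state $q$ costs $W^X_{t,q}$.

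The sets $A^q_t(s)$ are disjoint, and $\pi_t(X)$ is uniform and independent of these sets and of the pools. So each element of the merged pools is counted in $W^X_{t,q}$ with probability at most $\frac1m\cdot\frac2{k_0\tau}$. The ideal runs are independent of the thresholds, so \eqref{eq:rj} gives
\[
\E\big[W^X_{t,q}\ \big|\ \text{thresholds}\big]\le\frac2{m\tau}\sum_{j\text{ involved in }q}r_j .
\]
On $\Omega$, state $q$ can occur only if $I_{j,e}=1$ for every level $j$ that it involves, and each level is involved in at most five states. Summing over players, times and states, the contribution is at most $10\,\ell'_e\sum_{j\le J}\E[I_{j,e}]\,r_j/\tau$.

\paragraph{Exploration moves.} A move on arm $i$ for a request $S$ costs $h(i)$. If it is of kind (b), it may also leave one channel $c$ of the current core idle, and then $c\notin\chi(S)$. By \eqref{eq:reg}, the total cost of the move is at most $\reg(S)$. So a request $S$ costs at most $m\cdot\reg(S)$.

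The runs of level $j$ that a player performs in epoch $e$ are among its first $2k_016^{e-4j}$ ideal runs. Each of these has expected regret $n_jr_j$ and is independent of $I_{j,e}$. Summing over the $m$ players, the contribution is at most
\[
\sum_{j\le J}2m^2k_016^e\,r_j\,\E[I_{j,e}]=2\tau\ell_e\sum_{j\le J}r_j\,\E[I_{j,e}]\le\ell'_e\sum_{j\le J}r_j\,\E[I_{j,e}].
\]
The last step uses $\ell_e\le16\ell'_e$, which holds because exploration only takes place in epochs $e\ge1$.

\medskip
By Lemma~\ref{lem:time}, the three contributions add up to $O(m\tau^{-2})\,\ell'_e4^{-e}\sum_{j\le J}r_j\sqrt{n_j}$. Summing two geometric series gives
\[
\sum_{e\ge0}\ell'_e4^{-e}=\sum_{e\ge0}\min\big(k_0B\,4^e,\ T\,4^{-e}\big)=O\big(\sqrt{k_0BT}\big)=O\big(m\tau^{-2}\sqrt T\big).
\]
Finally, $r_j\sqrt{n_jT}=\rho_{n_j}\sqrt{T/n_j}\le\bar\rho_T$ for all $j\le J$. We obtain
\[
\E[R_T]\le O\big(m^2\tau^{-4}(J+1)\big)\,\bar\rho_T+\delta mT=O(m^2L^5)\,\bar\rho_T+\delta mT.\qedhere
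\]
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section observations are unaffected by collisions. Hence, given the shared randomness, the actions of different players are independent. Both proofs fix a finite list of instances, a time $t\le T$ and the shared randomness. They then bound from below the sum, over the list, of the expected regret at time $t$.

\begin{proof}[Proof of Theorem~\ref{thm:envelope}]
Take three groups of $m/2$ arms, where each arm is its own channel. Let $\Gamma\subset\mathbb R^3$ be the closed polygonal curve with successive vertices
\[
(1,0,0),\quad(2,0,0),\quad(0,1,0),\quad(0,2,0),\quad(0,0,1),\quad(0,0,2).
\]
In the instance indexed by $v\in\Gamma$, the arms of group $a$ have Gaussian rewards with mean $v_a/2$ and variance $mn$. Some coordinate of $v$ vanishes, so $\OPT$ is the sum of all the means.

\emph{The centralized algorithm.} The relative interiors in $\Gamma$ of the three sets $\{v_a=0\}$ cover $\Gamma$. By compactness, there is an absolute constant $\eta>0$ such that the points of $\Gamma$ in any $\ell^\infty$ ball of radius $\eta$ have a common zero coordinate. With horizon $t$, play groups $1$ and $2$ for $u$ steps, and then groups $2$ and $3$ for $u$ steps, stopping earlier if the horizon is reached. This estimates each $v_a$ with variance at most $8n/u$. From then on, leave out a group whose coordinate vanishes at all points of $\Gamma$ within distance $\eta$ of the estimate. This choice is optimal except with probability $6\exp(-\eta^2u/(16n))$. Taking $u=\lceil16\eta^{-2}n\log(1+t/n)\rceil$ gives
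\[
\rho_t\le2um+\frac{6mt}{1+t/n}=O\big(mn\log(1+t/n)\big).
\]
Since $\log(1+x)\le\sqrt x$, we get $\bar\rho_T=O(m\sqrt{nT})$.

\emph{The lower bound.} Choose $N=O(\sqrt{T/(mn)})$ points around $\Gamma$, with consecutive points at $\ell^\infty$ distance at most $\frac1{10}\sqrt{mn/T}$. Include among them $(\frac23,\frac23,0)$ and its two cyclic shifts. The sets $\Gamma_a=\{v\in\Gamma:v_a\ge1/2\}$ are arcs, and any two of them share a chosen point. For consecutive points, the laws of the history of one player have Kullback--Leibler divergence at most $1/800$. By Pinsker's inequality, their total variation distance is at most $1/40$.

Call an arm of group $a$ \emph{reliable} if, at every chosen point of $\Gamma_a$, it is played by exactly one player at time $t$ with probability more than $0.99$. At each such point, some player plays a reliable arm with probability more than $2/3$. Indeed, otherwise we could split the players into two sets, in each of which the probabilities of playing the arm sum to at least $0.16$. There would then be a collision on the arm with probability at least $(1-\exp(-0.16))^2>0.01$.

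This player is the same at consecutive points of $\Gamma_a$. Otherwise, at one of these points, two players would each play the arm with probability more than $1/2$. So each reliable arm is held by one player along its whole arc. Two reliable arms are held by different players, because their arcs share a chosen point. Hence at most $m$ of the $3m/2$ arms are reliable.

Each of the other arms, at some chosen point, has mean at least $1/4$ and earns nothing with probability at least $0.01$. So the expected regrets at time $t$ on the $N$ instances sum to at least $m/800$. Averaging over the shared randomness and summing over $t$, we find an instance with
\[
\E[R_T]\ge\frac{mT}{800N}=\Omega\big(m^{3/2}\sqrt{nT}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transitive}]
Since the relation is not transitive, we can number the arms so that arm $3$ collides with arms $1$ and $2$, while arms $1$ and $2$ do not collide. Let $N=\lfloor T^{1/4}\rfloor$. For each integer $u$ with $|u|\le N$, let $x_u=u/(10\sqrt T)$ and consider the Bernoulli instance
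\[
p(1)=p(2)=\tfrac13,\qquad p(3)=\tfrac23+x_u,\qquad p(i)=0\ \text{ for }i>3 .
\]
Arm $3$ belongs to a non-colliding pair, so $\OPT=\frac23+\max(x_u,0)$. Let $\alpha_u$ be the probability that player $1$ plays in $\{1,2\}$ at time $t$. For consecutive values of $u$, the laws of its history have Kullback--Leibler divergence less than $0.06$. Hence $|\alpha_{u+1}-\alpha_u|<1/2$, and one of three cases occurs.
\begin{itemize}
\item Some $\alpha_u$ lies in $[1/4,3/4]$. On this instance, exactly one player plays in $\{1,2\}$ with probability at least $1/4$, and the players then earn at most $1/3$. The expected regret is at least $1/12$.
\item All $\alpha_u$ exceed $3/4$. When player $1$ plays in $\{1,2\}$, the players earn at most $2/3$. The expected regret is at least $\frac34x_u$ for each $u>0$.
\item All $\alpha_u$ are below $1/4$. When player $1$ plays outside $\{1,2\}$, the players earn at most $\frac23+x_u$. The expected regret is at least $\frac34|x_u|$ for each $u<0$.
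\end{itemize}
Since $\sum_{u=1}^Nx_u\ge N^2/(20\sqrt T)\ge1/80$, in every case the expected regrets at time $t$ sum to at least $1/200$. Averaging over the shared randomness and summing over $t$, we find an instance with
\[
\E[R_T]\ge\frac{T}{200(2N+1)}\ge\frac{T^{3/4}}{600}.\qedhere
\]
\end{proof}

\end{document}
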